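\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1}.}
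\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\title[A single random shift and stationarity]{A Single Random Shift Can Characterise Stationarity of Multivariate Max-Stable Processes on $\ZZ^p$ Exactly When $p\le 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Hashorva and Kume showed that a $d$-variate max-stable process is stationary if and only if, for every random shift $W$ with positive probability mass function, shifting the tilted spectral process by $W$ and renormalising gives back a spectral process. We ask whether one fixed $W$ is enough. On $\ZZ^p$ with $p\le3$ it is, for every symmetric $W$ whose mass function has a summable radially decreasing majorant. On $\ZZ^p$ with $p\ge4$ and $d\ge2$ no $W$ is enough, even among processes whose distributions at any $N$ sites are shift-invariant, with $N$ arbitrary. For continuous processes on $\R^p$ and $\QQ^p$-valued shifts, a suitable symmetric $W$ is enough if $p\le2$, and no symmetric $W$ is enough if $p\ge4$ and $d\ge2$. The counterexamples come from random walks that explode in a stationary integrable environment.
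\end{quote}

\noindent{\bf Key Words:} Multivariate max-stable process; stationarity; random shift; time change formula; harmonic function; explosion.\\
{\bf AMS Classification:} Primary 60G70; secondary 60G10, 60K37

\section{Introduction}

Let $\TT=T_0=\ZZ^p$ (the \emph{lattice case}), or let $\TT=\R^p$ and $T_0=\QQ^p$ (the \emph{continuous case}). Fix $\alpha>0$ and a norm $\norm{\cdot}$ on $\R^d$, and denote by $\CC$ the space of continuous maps $\TT\to[0,\infty)^d$. We study max-stable processes with de Haan representation \cite{deHaan}
\begin{equation}\label{dh}
\X(t)=\max_{i\ge1}\Gamma_i^{-1/\alpha}\Z^{(i)}(t),\qquad t\in\TT .
\end{equation}
Here the $\Gamma_i$'s are the points of a unit rate Poisson process on $(0,\infty)$. Independently of them, the $\Z^{(i)}$'s are independent copies of a random element $\Z$ of $\CC\setminus\{0\}$ such that
\begin{equation}\label{norm}
\E\norm{\Z(t)}^\alpha=1\quad(t\in\TT),\qquad \E\sup_{t\in K}\norm{\Z(t)}^\alpha<\infty\quad(K\subset\TT\text{ compact}).
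\end{equation}
Every $\Z$ that yields the law of $\X$ is called a spectral process of $\X$.

Let $E_\beta$ be the class of measurable maps $H:\CC\to[0,\infty]$ with $H(sz)=s^\beta H(z)$ for $s>0$. By Hashorva and Kume \cite[Prop.\ 2.1]{HK}, $\Z$ and $\widetilde\Z$ are spectral processes of the same $\X$ if and only if
\begin{equation}\label{hom}
\E H(\Z)=\E H(\widetilde\Z),\qquad H\in E_\alpha .
\end{equation}
This expresses the uniqueness of the exponent measure and holds in both cases. In particular, $\X$ determines the law of the tilted process $\Th$, defined by
$$\PP\{\Th\in A\}=\E\{\norm{\Z(0)}^\alpha\,\I(\Z/\norm{\Z(0)}\in A)\}.$$

Throughout, $q$ is a strictly positive probability mass function (pmf) on $T_0$, and $W$ has pmf $q$ and is independent of $\Th$. With $B^xz=z(\cdot-x)$, put
\begin{equation}\label{ZW}
\Z_W=\frac{B^W\Th}{\bigl(\sum_{s\in T_0}q(s)\norm{\Th(s-W)}^\alpha\bigr)^{1/\alpha}} .
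\end{equation}
The criterion of \cite[Cor.\ 2.3 i)]{HK} says that $\X$ is stationary if and only if $\Z_W$ is a spectral process of $\X$ for \emph{every} $q$. Sufficiency rests on the identity in law $B^x\Z_W\stackrel{d}{=}\Z_{W+x}$, so it uses translates of $q$. On the lattice that argument needs $p+1$ pmf's.

We ask whether a single pmf will do. Call $q$ \emph{conclusive} if every $\X$ as above which has $\Z_W$ as a spectral process is stationary. Our main result is that for $d\ge2$ there is a conclusive pmf on $\ZZ^p$ if and only if $p\le3$.

The threshold has a simple explanation. A failure of stationarity produces a non-constant harmonic function for the weights $q(y-x)g(x)g(y)$, where $g$ is a random field with mean one. In a box of side $n$ such a function has energy of order at least $n^p$, and for symmetric $q$ this cannot exceed the capacity of the box. The mass of $g$ near the box is of order $n^p$. The capacity is largest when this mass sits on a line, and it is then of order $n^{2p-3}$.

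Section 2 states the results. Section 3 presents the link with harmonic functions, and Section 4 derives the counterexamples from exploding random walks. The proofs are collected in Section 5.

Representations of the form \eqref{ZW} go back to Dieker and Mikosch \cite{DM} for Brown--Resnick processes and were extended in \cite{Htilt,DHS}. The later criteria in \cite[Thm.\ 4.4, Prop.\ 4.7]{Hclass} cover more general fields but still quantify over all laws of $W$. The closest result with one equation that we know is due to Jan{\ss}en \cite[Thm.\ 2.4]{Jan}. She characterises the time change formula of \cite{BS} by invariance under one random shift, provided that $\sum_{t\in\ZZ}\norm{\Th(t)}^\alpha<\infty$ almost surely. We need no summability of $\Th$. The characterisation of Palm measures in \cite{LT}, connected to tail processes in \cite{Last}, also uses a family of random shifts.

Cut-off functions adapted to degenerate coefficients are used in \cite{BeSch}. It is known that walks among stationary conductances can explode \cite{BD}, and that suitably chosen stationary conductances admit non-constant stationary harmonic functions \cite{BR}. Our examples have to meet further constraints: the jump rates must have the form $q(y-x)a(y)$, the field $a$ must be integrable, and $q$ is prescribed. On the lattice $q$ may be asymmetric and need not have any moments.

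\section{Results}

Write $|\cdot|$ for the maximum norm on $\R^p$. The pmf $q$ is symmetric if $q(t)=q(-t)$ for all $t$. We say that $\X$ is \emph{$N$-point stationary} if the law of $(\X(t_1+t),\dots,\X(t_N+t))$ does not depend on $t$, for all $t_1,\dots,t_N\in\TT$. All statements hold for every $\alpha>0$ and every norm.

\begin{theo}\label{T1}
Let $\TT=T_0=\ZZ^p$.\\
i) Let $p\le3$ and $d\ge1$. Suppose that $q$ is symmetric and that $q(t)\le\varphi(|t|)$ for a non-increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\int_0^\infty r^{p-1}\varphi(r)\,dr<\infty$. Then $q$ is conclusive.\\
ii) Let $p\ge4$ and $d\ge2$. Then no $q$ is conclusive. More precisely, for every $q$ and every $N\ge1$ there is an $\X$ satisfying \eqref{dh} and \eqref{norm} which has $\Z_W$ as a spectral process and is $N$-point stationary, but is not stationary.
\end{theo}

Part i) covers every positive pmf that is a non-increasing function of a norm. The next result concerns the setting of \cite{HK} itself.

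\begin{theo}\label{T2}
Let $\TT=\R^p$ and $T_0=\QQ^p$.\\
i) Let $p\le2$ and $d\ge1$. A symmetric $q$ is conclusive if, for some constant $C$,
\begin{equation}\label{condQ}
q(t)\le C(1+|t|)^{-4}\quad(t\in T_0),\qquad \sum_{t\notin (j!)^{-1}\ZZ^p}\sqrt{q(t)}\le C(j!)^{-8}\quad(j\ge1).
\end{equation}
ii) Let $p\ge4$ and $d\ge2$. Then the conclusion of Theorem \ref{T1} ii) holds for every symmetric $q$.
\end{theo}

Condition \eqref{condQ} holds if $q(t)$ is proportional to $e^{-|t|}(j(t)!)^{-20}$, where $j(t)$ is the least $j\ge1$ with $j!\,t\in\ZZ^p$.

The positive results use only one consequence of \eqref{hom}, namely the fixed-point equation
\begin{equation}\label{fix}
\E\{\norm{\Z_W(0)}^\alpha F(\Z_W)\}=\E F(\Th),\qquad F\in E_0 .
\end{equation}
They therefore also characterise spectral tail fields.

\begin{cor}\label{C1}
Let $p$ and $q$ be as in Theorem \ref{T1} i). Let $\Th$ be any random element of $\CC$ with $\norm{\Th(0)}=1$ and $\sup_t\E\norm{\Th(t)}^\alpha<\infty$. Then \eqref{fix} is equivalent to the time change formula
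\begin{equation}\label{tcf}
\E\{\norm{\Th(t)}^\alpha F(\Th)\}=\E\{\I(\Th(-t)\ne0)F(B^t\Th)\},\qquad t\in\ZZ^p,\ F\in E_0 .
\end{equation}
\end{cor}

\begin{remark}
i) The majorant in Theorem \ref{T1} i) cannot be dropped, even for $p=1$; see Example 1 below.\\
ii) Our counterexamples need $d\ge2$, and we do not settle the case $d=1$, $p\ge4$. In the continuous case we also leave open whether there is a conclusive pmf for $p=3$, or an asymmetric one for $p\ge4$.
\end{remark}

\section{Random shifts and harmonic functions}

For $u:T_0\to[0,\infty)$ write $Qu(x)=\sum_{y\in T_0}q(y-x)u(y)$. The first lemma holds in both cases and for all $p$ and $q$.

\begin{lem}\label{Lharm}
Let $\Th$ be a random element of $\CC$ with $\norm{\Th(0)}=1$ and $\sup_t\E\norm{\Th(t)}^\alpha<\infty$ that satisfies \eqref{fix}. Then there are random fields $g\ge0$ and $h>0$ on $T_0$ such that:
\begin{itemize}
\item[a)] $\E g(x)\le1$ for all $x\in T_0$;
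\item[b)] $Q(gh)=h\,Qg<\infty$ almost surely;
\item[c)] $\E\Phi(B^yg,B^yh)=\E\Phi(g,h)$ for all $y\in T_0$ and all measurable $\Phi\ge0$ with $\Phi(sg,s'h)=s\Phi(g,h)$ for $s,s'>0$.
\end{itemize}
They can be chosen so that, if $h$ is almost surely constant on the set $\{x:g(x)>0\}$, then
\begin{equation}\label{inv}
\E H(B^y\Z_W)=\E H(\Z_W),\qquad y\in T_0,\ H\in E_\alpha .
\end{equation}
\end{lem}

The positive results thus reduce to the following Liouville property. Note that $g$ and $h$ need not be stationary and that $h$ need not be bounded.

\begin{prop}\label{Pliou}
Let $p$ and $q$ be as in Theorem \ref{T1} i) or Theorem \ref{T2} i). If $g\ge0$ and $h>0$ satisfy a), b) and c), then $h$ is almost surely constant on $\{x:g(x)>0\}$.
\end{prop}

The number three enters through a deterministic estimate.

\begin{lem}\label{Lcut}
Let $q(t)\le\varphi(|t|)$ with $\varphi$ non-increasing. Let $M,n$ be positive integers with $\LL=M^{-1}\ZZ^p\subset T_0$. Given $g:\LL\to[0,\infty)$, put $G=\sum_{y\in\LL,|y|\le4n}g(y)$. There is a $(2/n)$-Lipschitz function $\eta:\LL\to[0,1]$, equal to $1$ for $|x|\le n$ and to $0$ for $|x|\ge2n$, such that
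\begin{equation}\label{cut}
\sum_{y\in\LL,\,|y-x|\le n}q(y-x)g(y)(\eta(x)-\eta(y))^2\le \frac{CG}{n^3}\sum_{r=1}^nr^2\varphi(r-1),\qquad x\in\LL,
\end{equation}
where $C$ is an absolute constant.
\end{lem}

\section{Explosive fields}

Let $a:T_0\to[0,\infty)$ satisfy $0<Qa<\infty$. The \emph{$a$-walk} is the continuous-time Markov chain on $T_0$ that jumps from $x$ to $y$ at rate $q(y-x)a(y)$. Jumps from a point to itself are counted as jumps. We write $\zeta$ for the limit of the jump times.

Now let $a(t)\ge0$, $t\in\TT$, be a stationary random field with continuous paths, almost surely not identically zero, such that $\E\sup_{t\in\TT\cap[0,1]^p}a(t)<\infty$. We call $a$ \emph{explosive} for $q$ if $\PP\{\zeta<\infty\}>0$ under the joint law of $a$ and the $a$-walk started at $0$.

\begin{lem}\label{Lred}
Let $d\ge2$. If there is an explosive field for $q$, then the conclusion of Theorem \ref{T1} ii) holds for this $q$. This is true in both cases and for all $p$.
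\end{lem}

\begin{lem}\label{Lsym}
In the continuous case with $p\ge4$, every symmetric $q$ has an explosive field.
\end{lem}

\begin{lem}\label{Lall}
In the lattice case with $p\ge4$, every $q$ has an explosive field.
\end{lem}

Both fields are sums over levels, where each level is a periodic family of lines that is sparser and heavier than the one before. For symmetric $q$ an energy estimate shows that the walk passes through all levels in finite time with positive probability. For general $q$ the walk need not be reversible, and long jumps could keep sending it down. We then adapt the positions of the lines to $q$ so that downward moves are rare.

\medskip
{\bf Example 1}: In either case and for any $p$, let $q$ be symmetric. Suppose that the first coordinate of $W$ satisfies $\PP\{W_1=2^j\}\ge c\,2^{-\varepsilon j}$ for all $j\ge0$, with $c>0$ and $\varepsilon\in(0,1)$. Then $q$ has an explosive field, so it is not conclusive for $d\ge2$. For comparison, the majorant in Theorem \ref{T1} i) forces $\PP\{W_1=2^j\}=o(2^{-j})$.

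\section{Proofs}

Below $c$ and $C$ are positive constants that may change from line to line.

\pf{Lemma \ref{Lharm}}
For $z\in\CC$ write $f(x)=\norm{z(x)}^\alpha$. Let $\Omega$ be the set of $z$ with $Qf(0)=1$ and $Qf(y)<\infty$ for all $y\in T_0$. By the assumptions on $\Th$, the conditional law $\mu_x$ of $\Z_W$ given $W=x$ is a probability measure on $\Omega$. We work on $\Omega$ under the law $\lambda=\sum_xq(x)\mu_x$ of $\Z_W$ and set
$$g(x)=\frac{d\mu_x}{d\lambda},\qquad h=\frac{Qf}{Qg}.$$
Then $\E g(x)=1$ and $Qg(0)=1$. Hence almost surely $0<Qg<\infty$, $0<h<\infty$ and $h(0)=1$.

The map $\tau_yz=B^{-y}z/Qf(y)^{1/\alpha}$ is a measurable bijection of $\Omega$ with inverse $\tau_{-y}$. It carries $\mu_{x+y}$ to $\mu_x$. So it carries $Qg(y)\lambda=\sum_xq(x)\mu_{x+y}$ to $\lambda$, and it preserves null sets. It follows that almost surely
\begin{equation}\label{coc}
f(x)\circ\tau_y=\frac{f(x+y)}{Qf(y)},\qquad g(x)\circ\tau_y=\frac{g(x+y)}{Qg(y)},\qquad h(x)\circ\tau_y=\frac{h(x+y)}{h(y)} .
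\end{equation}
This gives c), because
$$\E\Phi(g,h)=\E\{Qg(y)\,\Phi(g,h)\circ\tau_y\}=\E\Phi(B^{-y}g,B^{-y}h).$$

Every non-negative measurable function on $\Omega$ extends to an element of $E_0$. So \eqref{fix} says that $f(0)\lambda=\mu_0$, that is, $f(0)=g(0)$ almost surely. Composing with $\tau_y$ and using \eqref{coc} we get $f=gh$. Therefore $Q(gh)=Qf=hQg$, which is b).

If $h$ is constant on $\{g>0\}$, then by b) it is constant on $T_0$, and so $h\equiv1$. For $H\in E_\alpha$ we then obtain
$$\E H(z)=\E\{Qg(y)H(\tau_yz)\}=\E\{H(B^{-y}z)/h(y)\}=\E H(B^{-y}z),$$
which is \eqref{inv}. \QED

\pf{Lemma \ref{Lcut}}
For $i\in\ZZ$ let $m_i$ be the $g$-mass of the shell $\{y\in\LL: i\le|y|<i+1,\ |y|\le4n\}$. Call $i\in\{n,\dots,2n-1\}$ light if
$$\sum_{|j-i|\le r}m_j\le6(2r+1)G/n\qquad\text{for all integers }r\ge0 .$$
By the weak type Hardy--Littlewood inequality on $\ZZ$, at least $n/2$ indices are light. Let $\eta_0$ be the continuous function that decreases from $1$ to $0$ with the same constant slope on all light intervals $[i,i+1]$ and has slope zero elsewhere. Put $\eta(x)=\eta_0(|x|)$.

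Let $1\le r\le n$ be an integer, and suppose that $\eta(y)\ne\eta(x)$ for some $y$ with $|y-x|\le r$. Then $|x|$ is within distance $r$ of a light interval $[i,i+1]$. The ball of radius $r$ about $x$ is therefore covered by the shells with $|j-i|\le2r+1$, and its mass is at most $CrG/n$. Hence, for every $x$,
$$\sum_{y\in\LL,\,|y-x|\le r}g(y)(\eta(x)-\eta(y))^2\le CGr^3/n^3 .$$
Since $q(t)\le\varphi(r-1)$ for $r-1<|t|\le r$ and $\varphi$ is non-increasing, summation by parts gives \eqref{cut}. \QED

\pf{Proposition \ref{Pliou}}
Suppose that the event $I$ on which $h$ is not constant on $\{g>0\}$ has positive probability. This event is invariant under shifts and scalings, so replacing $g$ by $g\,\I(I)$ preserves a), b) and c). We make this replacement.

Put $c(x,y)=q(y-x)g(x)g(y)=c(y,x)$. For finitely supported $\eta$ and finite $A\subset T_0$ define
$$\EE(\eta)=\sum_{x,y\in T_0}c(x,y)(\eta(x)-\eta(y))^2,\qquad \DD(A)=\sum_{x,y\in A}c(x,y)\frac{(h(x)-h(y))^2}{h(x)h(y)} .$$
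By b), $\sum_yc(x,y)h(y)/h(x)=\sum_yc(x,y)<\infty$. Expanding the squares gives the classical ground state identity
$$\EE(\eta)=\sum_{x,y\in T_0}c(x,y)\Bigl(\eta(x)\sqrt{h(y)/h(x)}-\eta(y)\sqrt{h(x)/h(y)}\Bigr)^2 .$$
Consequently
\begin{equation}\label{cacc}
\DD(A)\le\EE(\eta)\qquad\text{whenever }\eta=1\text{ on }A .
\end{equation}

In the lattice case take $M=1$ and let $n\to\infty$. In the continuous case take $M=j!$ and $n=M^5$, let $j\to\infty$, and put $\varphi(r)=C(1+r)^{-4}$. Set
$$\LL=M^{-1}\ZZ^p,\qquad V_r=\{x\in\LL:|x|\le r\},\qquad D_n=\E\sqrt{\DD(V_n)} .$$
Taking for $\eta$ the indicator of $V_n$ in \eqref{cacc} gives $\DD(V_n)\le2\sum_{x\in V_n}g(x)Qg(x)$, so $D_n<\infty$ by a).

Since $\PP\{I\}>0$, there is a finite $A$ with $\E\sqrt{\DD(A)}>0$. For large $n$ the set $V_n$ contains $l\ge cn^p$ disjoint translates $A_1,\dots,A_l$ of $A$, and $\sqrt{\DD(V_n)}\ge l^{-1/2}\sum_i\sqrt{\DD(A_i)}$. Property c) applies to $\sqrt{\DD(A)}$, and so
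\begin{equation}\label{low}
\liminf D_n/n^{p/2}>0 .
\end{equation}

We contradict \eqref{low} by applying \eqref{cacc} to the function $\eta$ of Lemma \ref{Lcut}, extended by $0$ outside $\LL$. The pairs $x,y\in\LL$ with $|y-x|>n$ contribute at most $2GG'$ to $\EE(\eta)$, where
$$G'=\sum_{y\in\LL}\varphi(\max(n,|y|/3))\,g(y).$$

\emph{Lattice case.} Here $\E G\le Cn^p$, and $\E G'\to0$ by dominated convergence. As $p\le3$, the right side of \eqref{cut} is at most $CGn^{-p}$. Fix an integer $K\ge1$ and write $g=u+v$, where
$$u(x)=\min\bigl(g(x),K\sqrt{\DD(x+V_K)}\bigr).$$
By c), $\varepsilon_K=\E v(x)$ does not depend on $x$. On $I$ we have $K\sqrt{\DD(V_K)}\to\infty$, and outside $I$ we have $g=0$. Hence $\varepsilon_K\to0$ as $K\to\infty$.

The contributing pairs with $|y-x|\le n$ lie in $V_{3n}$. For these we use
$$g(x)g(y)\le\tfrac12\bigl(u(x)^2+u(y)^2\bigr)+v(x)g(y)+g(x)v(y).$$
With $\delta_n=\sum_tq(t)\min(1,4|t|^2/n^2)\to0$ we obtain
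\begin{equation}\label{split}
\DD(V_n)\le2GG'+\delta_n\sum_{x\in V_{3n}}u(x)^2+CGn^{-p}\sum_{x\in V_{3n}}v(x).
\end{equation}
For $n\ge2K$ the set $V_{3n}$ is covered by $6^p$ translates of $V_{n-K}$, and
$$\sum_{x\in V_{n-K}}u(x)^2\le K^2(2K+1)^p\,\DD(V_n).$$
By c), it follows that $\E(\sum_{x\in V_{3n}}u(x)^2)^{1/2}\le C_KD_n$. Take square roots and expectations in \eqref{split}. The Cauchy--Schwarz inequality yields
$$D_n\le o(n^{p/2})+C_K\sqrt{\delta_n}\,D_n+C\sqrt{\varepsilon_K}\,n^{p/2},$$
with $C$ independent of $K$. Thus $\limsup D_n/n^{p/2}\le C\sqrt{\varepsilon_K}$ for every $K$, contradicting \eqref{low}.

\emph{Continuous case.} We also have to count the pairs with one point outside $\LL$, which gives
$$\DD(V_n)\le CG^2n^{-3}+2GG'+2\sum_{x\in V_{2n}}\sum_{t\notin\LL}q(t)g(x)g(x+t).$$
Now $\E G\le C(Mn)^p$, $\E G'\le C(Mn)^pn^{-4}$ and $\E\sqrt{g(x)g(y)}\le1$. By \eqref{condQ},
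$$D_n\le C(Mn)^p\bigl(n^{-3/2}+n^{-2}+M^{-8}\bigr)\le CM^pn^{p-3/2}.$$
For $p\le2$ this gives $D_n/n^{p/2}\le CM^2n^{-1/2}=CM^{-1/2}\to0$, again contradicting \eqref{low}. \QED

\pf{Lemma \ref{Lred}}
An $(a+b)$-walk follows an $a$-walk $Y$ until the first additional jump, and additional jumps occur at rate $Qb$. Given $Y$, the probability that there is no additional jump before $\zeta$ is
\begin{equation}\label{kill}
\exp\Bigl(-\int_0^\zeta Qb(Y_s)\,ds\Bigr).
\end{equation}
With $b\equiv1$ this shows that $a+1$ is explosive whenever $a$ is. After rescaling we may therefore take an explosive $a>0$ with $\E a(0)=1/2$.

\emph{A harmonic function.} Let $b$ be an independent copy of $a$, and put $f=a+b$ and $r=a/f$. Run the $f$-walk, and colour each jump to $y$ red with probability $r(y)$, independently. The red jumps are those due to $a$. For $x\in T_0$ let $m(x)$ be the probability, given $(a,b)$, that all but finitely many jumps of the walk started at $x$ are red. The field $m$ is a function of $(f/Qf(0),r)$ and is covariant under shifts by $T_0$. Conditioning on the first jump gives
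\begin{equation}\label{mh}
Q(fm)=m\,Qf .
\end{equation}

Given $a$ and the $a$-walk $Y$, the integral in \eqref{kill} has mean $\zeta/2$. So $m(0)>0$ almost surely on the event that the $a$-walk from $0$ has positive conditional probability of exploding. Likewise $m(0)<1$ on the corresponding event for $b$. These events are independent, hence $\PP\{0<m(0)<1\}>0$. If $m$ is constant on $T_0$, then L\'evy's zero-one law shows that its value is $0$ or $1$. Therefore
\begin{equation}\label{nc}
\PP\{m(x)\ne m(0)\}>0\qquad\text{for some }x\in T_0 .
\end{equation}

\emph{The process.} We use the classical example of signs that are $N$-wise but not jointly independent. Let $(\epsilon_i^+)_{i\in\ZZ}$ be independent uniform signs. Let $(\epsilon_i^-)_{i\in\ZZ}$ consist of independent blocks of $N+1$ consecutive signs, each block uniform subject to having product $1$. Let $U$ be uniform on $[0,N+1)$. Take all of these independent of each other and of $(a,b)$. With $e_1$ the first unit vector, put
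$$\xi^\pm(t)=\epsilon^\pm_{\lfloor t\cdot e_1+U\rfloor}\,|\sin\pi(t\cdot e_1+U)| .$$
These fields are stationary and continuous, and they have the same law at any $N$ sites. Their laws differ at the sites $0,e_1,\dots,Ne_1$, since $\E\prod_{i=0}^N\xi^\pm(ie_1)$ is zero for $\xi^+$ and positive for $\xi^-$.

For $s\in[-1,2]$ let $v(s)$ be the vector $(s+2,1,\dots,1)\in\R^d$ divided by its norm. As $d\ge2$, we can recover $s$ from the ratio of the first two coordinates of $v(s)$. Define
$$\Z^\pm(t)=f(t)^{1/\alpha}\,v\bigl(r(t)+\xi^\pm(t)\bigr),\qquad m^+=m,\qquad m^-=1-m .$$
Given all the above, let $\Z=\Z^\pm$ with probability $m^\pm(0)$. Then $\norm{\Z}^\alpha=f$, so \eqref{norm} holds. At any $N$ sites $\Z$ has the same law as the stationary field $\Z^+$. Hence the process $\X$ generated by $\Z$ is $N$-point stationary.

For $H\in E_\alpha$, the stationarity of $(a,b,\xi^\pm)$ and \eqref{mh} give
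\begin{align*}
\E H(\Z_W)&=\sum_{\pm}\sum_{y\in T_0}q(y)\,\E\Bigl\{\frac{f(0)m^\pm(0)}{Qf(-y)}H(B^y\Z^\pm)\Bigr\}\\
&=\sum_\pm\E\Bigl\{\frac{Q(fm^\pm)(0)}{Qf(0)}H(\Z^\pm)\Bigr\}=\sum_\pm\E\{m^\pm(0)H(\Z^\pm)\}=\E H(\Z).
\end{align*}
So $\Z_W$ is a spectral process of $\X$.

\emph{Non-stationarity.} Suppose that $\X$ is stationary, and let $x\in T_0$. Since $\E H(B^x\Z)=\sum_\pm\E\{m^\pm(x)H(\Z^\pm)\}$, identity \eqref{hom} gives
$$\E\bigl\{(m(x)-m(0))(H(\Z^+)-H(\Z^-))\bigr\}=0 .$$
By linearity this holds for all complex-valued measurable $\alpha$-homogeneous $H$ with $|H(z)|\le\sum_sq(s)\norm{z(s)}^\alpha$. Take sites $t_1,\dots,t_n$ that include $0,e_1,\dots,Ne_1$, a vector $\theta\in\R^n$, and a measurable $F$ with $|F|\le1$. We can choose $H$ so that
$$H(\Z^\pm)=Qf(0)\,F\bigl(f/Qf(0)\bigr)\exp\Bigl(\mathrm{i}\sum_l\theta_l(r+\xi^\pm)(t_l)\Bigr).$$
With $\psi^\pm$ the characteristic function of $(\xi^\pm(t_l))_{l\le n}$, we obtain
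$$\bigl(\psi^+(\theta)-\psi^-(\theta)\bigr)\,\E\Bigl\{Qf(0)(m(x)-m(0))F\bigl(f/Qf(0)\bigr)e^{\mathrm{i}\sum_l\theta_lr(t_l)}\Bigr\}=0 .$$
The first factor is analytic and not identically zero. So the expectation vanishes on a dense set of $\theta$, and hence for all $\theta$. Thus $Qf(0)(m(x)-m(0))$ has conditional mean zero given $(f/Qf(0),r)$. Since $m$ is a function of this pair and $Qf(0)>0$, we get $m(x)=m(0)$ almost surely. This contradicts \eqref{nc}. \QED

\medskip
In the remaining constructions we may lower the dimension. Indeed, if $a$ depends only on the first $p'$ coordinates, then these coordinates of the $a$-walk form the walk associated with the corresponding marginal of $q$, with the same jump times. So we take $p=4$ in Lemmas \ref{Lsym} and \ref{Lall}, and $p=1$ in Example 1.

\pf{Lemma \ref{Lsym}}
Let $S_j\subset\R^4$ be the union of all axis-parallel lines through points of $2^j\ZZ^4$. Put
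$$\chi_j(t)=\min\bigl(1,(2-\operatorname{dist}(t,S_j))_+\bigr),\qquad N_j=\{\chi_j>0\},\qquad\omega_j=2^{11j/4}.$$
Then $\chi_0\equiv1$ and $N_{j+1}\subset N_j$. Let $U_j$ be uniform on $\R^4/2^j\ZZ^4$, with $U_{j+1}$ projecting to $U_j$, and define the stationary field
$$a(t)=\sum_{j\ge0}\omega_j\chi_j(t+U_j).$$
The set $N_j-U_j$ meets a given unit cube with probability at most $C2^{-3j}$. So the sum is almost surely locally finite, $a$ is continuous, and $\E\sup_{[0,1]^4}a<\infty$.

Fix $k$ and put $\tilde a=\sum_{j\le k}\omega_j\chi_j$. Write $\langle\cdot\rangle$ for the mean over the torus $\R^4/2^k\ZZ^4$. Let $u(t)=\E e^{-\tau}$, where $\tau$ is the hitting time of $N_k$ by the $\tilde a$-walk on $t+\QQ^4$ started at $t$. This walk has a bounded generator $\mathcal L$. We have $u=1$ on $N_k$ and $\mathcal Lu=u$ elsewhere. Since $q$ is symmetric,
\begin{equation}\label{en}
\frac12\sum_yq(y)\bigl\langle\tilde a\,B^y\tilde a\,(B^yu-u)^2\bigr\rangle=\langle\tilde a(1-u)\mathcal Lu\rangle=\langle\tilde a(1-u)u\rangle\le\langle\tilde au\rangle=:\gamma_k .
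\end{equation}

Let $\bar u_j$ be the mean of $u$ over $[0,1]^4+2^j\ZZ^4$. Then $\bar u_0\le\gamma_k$ and $\bar u_k=1$. For $j<k$ and $x\in2^j\ZZ^4$, let $x'\in2^{j+1}\ZZ^4$ be obtained by rounding all coordinates down. The difference $\bar u_j-\bar u_{j+1}$ is the average of $u(x+s)-u(x'+s)$ over $x$ and $s\in[0,1]^4$.

Changing one coordinate at a time, we join $x$ to $x'$ within $S_j$ by at most $4\cdot2^j$ unit steps. Each step is used by at most $16$ of these paths. The points $x$ have density $2^{-4j}$, and $\tilde a\ge\omega_j$ on $S_j+[0,1]^4$. The Cauchy--Schwarz inequality and \eqref{en} therefore give
\begin{equation}\label{path}
(\bar u_j-\bar u_{j+1})^2\le C\,2^j\,2^{4j}\,\omega_j^{-2}\gamma_k=C2^{-j/2}\gamma_k .
\end{equation}
Summing the square roots over $j$ yields $1\le\gamma_k+C\sqrt{\gamma_k}$. Hence $\gamma_k\ge c>0$ for all $k$.

Let $\tau_k$ be the hitting time of $N_k-U_k$ by the $a$-walk started at $0$. This walk differs from the $\tilde a(\cdot+U_k)$-walk only by additional jumps, and these all land in $N_k-U_k$. So $\E\{a(0)e^{-\tau_k}\}\ge\gamma_k\ge c$. Almost surely each point lies in only finitely many of the sets $N_k-U_k$, hence $\liminf_k\tau_k\ge\zeta$. The reverse Fatou lemma gives $\E\{a(0)e^{-\zeta}\}\ge c$, so $a$ is explosive. \QED

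\pf{Example 1}
Repeat the preceding proof on $\R$ with $S_j=2^j\ZZ$ and $\omega_j=2^{\beta j}$, where $(1+\varepsilon)/2<\beta<1$. The condition $\beta<1$ gives $\E\sup_{[0,1]}a<\infty$. Each $x$ is joined to $x'$ by at most one step, of length $2^j$. So the bound in \eqref{path} becomes $C2^j\omega_j^{-2}q(2^j)^{-1}\gamma_k\le C2^{(1+\varepsilon-2\beta)j}\gamma_k$, and the rest is unchanged. In the lattice case let the walks move on cosets of $\ZZ$, and restrict $a$ to $\ZZ$ at the end. \QED

\pf{Lemma \ref{Lall}}
Put $q_*=\min_{|x|\le1}q(x)$ and $q(A)=\sum_{x\in A}q(x)$. In this proof $c$ and $C$ depend only on $q_*$. The integer $R\ge16$ will be chosen in Step 4 in terms of $q_*$ alone. We use levels $k\ge k_0$, where $k_0$ is large depending on $R$ and $q$.

Index the unit vectors $e_k$ of $\ZZ^4$ by $k$ modulo $4$, and define
$$\Lambda_k=\sum_{i=0}^3R^{k-i}\ZZ e_{k-i},\qquad L_k=\Lambda_k+\ZZ e_k,$$
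$$\omega_k=R^{11k/4},\qquad t_k=R^{2k}/\omega_k=R^{-3k/4},\qquad\kappa_k=R^{-k-7/4}.$$
The subgroup $L_k$ consists of lines in direction $e_k$ and has index $R^{3k-6}$. The groups $\Lambda_k$ decrease, and $\Lambda_k\subset L_j$ for $j\le k+1$. Level $k$ will be
$$a_k=\omega_k\bigl(\I_{z_k+L_k}+\theta_k\I_{z_k'+L_k}\bigr),\qquad z_k'=z_k\pm e_{k-3},\quad0<\theta_k\le1,$$
and we set $a_k=0$ for $k<k_0$. We call $z_k+L_k$ the main coset and $z_k'+L_k$ the side coset. The side coset serves to tune the rate of jumps from level $k-1$.

For a periodic function $\phi$, let $\langle\phi\rangle_k$ be its mean over the main coset plus $\theta_k$ times its mean over the side coset. We shall use the identity
\begin{equation}\label{avg}
\text{mean of }Q\I_{y+L_j}\text{ over }x+L_k\ =\ \frac{q(y-x+L_j+L_k)}{[L_j+L_k:L_j]} .
\end{equation}
It holds because $Q\I_{y+L_j}(x')=q(y-x'+L_j)$, and these cosets run uniformly through $y-x+L_j+L_k$ as $x'$ runs through $x+L_k$.

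\emph{Step 1: adjacent levels.} The group
$$J_k=L_{k-1}+L_k=\ZZ e_k+\ZZ e_{k-1}+R^{k-2}\ZZ e_{k-2}+R^{k-3}\ZZ e_{k-3}$$
satisfies $[J_k:L_k]=R^{k-1}$ and $[J_k:L_{k-1}]=R^{k-4}$. For integers $s\ge0$ put $K(s)=\max_\pm q(\pm se_{k-3}+J_k)$. For large $k$ we have $K(0)\ge q(0)\ge\kappa_k$. Moreover
$$\sum_{R^{k-3}/4\le s\le R^{k-3}/2}K(s)\le2\PP\{|W|\ge R^{k-3}/4\}\to0,$$
so $\min_sK(s)=o(R^{-k})$. Hence for large $k$ there is an $s\ge0$ with $K(s)\ge\kappa_k>K(s+1)$.

Put $\theta_k=\kappa_k/K(s)$ and $(s_k',s_k)=\pm(s,s+1)$, with the sign that attains the maximum in $K(s)$. Then
\begin{equation}\label{tune}
\begin{gathered}
\theta_kq(s_k'e_{k-3}+J_k)=\kappa_k,\\
\theta_kq(-s_k'e_{k-3}+J_k)\le\kappa_k,\qquad q(-s_ke_{k-3}+J_k)\le\kappa_k .
\end{gathered}
\end{equation}
Starting from $z_{k_0-1}=0$, and with integers $u_k$ still to be chosen, define
$$z_k=z_{k-1}+s_ke_{k-3}+u_ke_{k-1},\qquad z_k'=z_{k-1}+s_k'e_{k-3}+u_ke_{k-1}.$$
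Both cosets of level $k-1$ lie in $z_{k-1}+J_k$, because $z_{k-1}'-z_{k-1}=\pm e_k$. Whatever the $u_k$'s are, \eqref{avg} and \eqref{tune} give
\begin{align}
\text{mean of }Qa_{k+1}\text{ over }z_k+L_k&\ \ge\ \omega_{k+1}\kappa_{k+1}R^{-k}=1/t_k,\label{up}\\
\langle Qa_{k-1}\rangle_k&\ \le\ 4\omega_{k-1}\kappa_kR^{4-k}=4R^{-1/2}/t_k .\label{d1}
\end{align}

\emph{Step 2: lower levels.} We have
$$L_{k-2}+L_k=\ZZ e_k+R^{k-5}\ZZ e_{k-1}+\ZZ e_{k-2}+R^{k-3}\ZZ e_{k-3},$$
and $L_{k-2}$ has index $R^{k-4}$ in this group. If $x$ lies in a coset of level $k$ and $y$ in a coset of level $k-2$, then $(y-x)\cdot e_{k-1}+u_k\in\{-1,0,1\}+R^{k-5}\ZZ$. Accordingly, put
$$\rho_k(u)=\PP\bigl\{W\cdot e_{k-1}+u\in\{-1,0,1\}+R^{k-5}\ZZ\bigr\}.$$
This function has period $R^{k-5}$. Its sum over $R^{k-5}/4\le u\le3R^{k-5}/4$ is at most $3\PP\{|W|\ge R^{k-5}/4-1\}\to0$, so only $o(R^k)$ of these $u$ have $\rho_k(u)>\kappa_k$. For large $k$ the set
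$$\mathcal U_k=\{u\in\ZZ:0\le u<R^{k-1},\ \rho_k(u)\le\kappa_k\}$$
therefore has at least $R^{k-1}/4$ elements. If $u_k\in\mathcal U_k$, then \eqref{avg} gives
\begin{equation}\label{d2}
\langle Qa_{k-2}\rangle_k\le4\omega_{k-2}\kappa_kR^{4-k}\le4R^{-1/2}/t_k .
\end{equation}

Choose the $u_k$'s independently and uniformly from the sets $\mathcal U_k$. Let $k_0\le j\le k-3$. Then $Qa_j=\phi_j(\cdot-z_j)$, where $\phi_j$ is a non-random $\Lambda_k$-periodic function whose mean over $\ZZ^4$ is at most $2R^{6-j/4}$. Let $u$ be uniform on $\{0,\dots,R^k-1\}$, independently of the rest. The vector $z_k+ue_k-z_j$ is the sum of
$$ue_k+u_ke_{k-1}+u_{k-1}e_{k-2}+u_{k-2}e_{k-3}$$
and an independent vector. Its law modulo $\Lambda_k$ is thus at most $4^3$ times the uniform law, and the same holds with $z_k'$ in place of $z_k$. Hence $\E\sum_{j\le k-3}\langle Qa_j\rangle_k$ is bounded in $k$. By the Borel--Cantelli lemma we can fix the $u_k$'s so that
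\begin{equation}\label{d3}
\sum_{j\le k-3}\langle Qa_j\rangle_k\le k^2
\end{equation}
for all large $k$. From now on, increasing $k_0$ means deleting levels without moving the others. So we may assume that \eqref{up}--\eqref{d3} hold for all $k\ge k_0$.

Let $U_k$ be uniform on $\ZZ^4/\Lambda_k$, with $U_{k+1}$ projecting to $U_k$, and put
$$a(x)=\sum_{k\ge k_0}a_k(x+U_k).$$
This field is stationary, and $\E a(0)\le\sum_k2R^{6-k/4}<\infty$. Fix a realisation with $Qa<\infty$ and absorb the shifts into the $a_k$'s. Any finite collection of levels has been moved by a common vector, so \eqref{up}--\eqref{d3} remain valid. We show that the $a$-walk explodes almost surely.

\emph{Step 3: one stay at level $k$.} Give a jump to $y$ the label $k$ with probability $a_k(y)/a(y)$, and call the label of the latest jump the level of the walk. While at level $k$, the walk is an $a_k$-walk $Y$, stopped at a time $\sigma$ that occurs at rate $\sum_{j\ne k}Qa_j(Y_s)$. The next level $k'$ satisfies
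\begin{equation}\label{next}
\PP\{k'=j\}=\E\int_0^\sigma Qa_j(Y_s)\,ds,\qquad j\ne k .
\end{equation}
We claim that, for every starting point in either coset of level $k$,
\begin{equation}\label{stay}
\E\sigma\le Ct_k,\qquad \PP\{k'=j\}\le C\bigl(t_k\langle Qa_j\rangle_k+\omega_j/\omega_k\bigr)\quad(j<k).
\end{equation}

Modulo $\Lambda_k$, the unstopped walk $Y$ is an irreducible chain on a main cycle and a side cycle, each of length $\ell=R^k$. Its rates are invariant under the rotation induced by $e_k$. It passes from the main to the side cycle at a constant rate of at most $\theta_k\omega_k$, and back at a constant rate of at least $q_*\omega_k$. Its invariant law $\pi$ is therefore constant on each cycle, and $c/\ell\le\pi(y)\le1/\ell$ on the main cycle.

Deleting the time spent on the side cycle leaves a rotation-invariant walk on $\ZZ/\ell\ZZ$. Its generator has eigenfunctions $x\mapsto e^{2\pi\mathrm{i}nx/\ell}$ and eigenvalues $-\psi_n$, with $\operatorname{Re}\psi_n\ge q_*\omega_k(1-\cos(2\pi n/\ell))$. Its mean hitting time of $0$ from $x$ equals
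$$\sum_{n=1}^{\ell-1}\frac{1-e^{2\pi\mathrm{i}nx/\ell}}{\psi_n}\le\frac{C\ell^2}{\omega_k}=Ct_k .$$
Each visit to the side cycle has mean length at most $1/(q_*\omega_k)$, and such visits start at rate at most $\omega_k$. So for $y$ on the main cycle, the mean hitting time $T_y(x)$ of $y$ by the chain on both cycles is at most $Ct_k$ for all $x$.

The generator of that chain maps $T_y$ to $-1+\I_{\{y\}}/\pi(y)$. Let $O(y)$ be the mean time spent at $y$ before $\sigma$. Dynkin's formula gives
\begin{equation}\label{occ}
|O(y)/\pi(y)-\E\sigma|\le Ct_k\qquad\text{for $y$ on the main cycle},
\end{equation}
at first with $\sigma$ replaced by $\min(\sigma,n)$. The function $Qa_{k+1}$ is $\Lambda_k$-periodic. So \eqref{next} with $j=k+1$, together with \eqref{up}, shows that $\E\min(\sigma,n)\le Ct_k$ for every $n$. Letting $n\to\infty$ gives $\E\sigma\le Ct_k$, and then $O(y)\le Ct_k/\ell$ on the main cycle by \eqref{occ}.

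For $y$ on the main cycle and $y'$ on the side cycle, let $\gamma(y,y')$ be the rate at which visits to the side cycle start from $y$, multiplied by the mean time that such a visit spends at $y'$. Then $\sum_{y'}\gamma(y,y')\le\theta_k/q_*$. By rotation invariance, $\sum_y\gamma(y,y')$ has the same value. These visits therefore contribute at most
$$\sum_yO(y)\gamma(y,y')\le C\theta_kt_k/\ell$$
to $O(y')$. If $Y$ starts on the side cycle, there is also an initial visit, with mean length at most $1/(q_*\omega_k)$. For $j<k$ the function $Qa_j$ is $\Lambda_k$-periodic and bounded by $2\omega_j$. Inserting these bounds in \eqref{next} completes the proof of \eqref{stay}.

\emph{Step 4: explosion.} By \eqref{d1}, \eqref{d2}, \eqref{d3} and \eqref{stay},
$$\E\,2^{k-k'}\le\frac12+CR^{-1/2}+C\sum_{i\ge1}2^iR^{-11i/4}+Ck^22^kR^{-3k/4}.$$
Choose $R\ge16$ so that the second and third terms add up to at most $1/8$. This choice depends only on $q_*$. Then increase $k_0$ so that the last term is at most $1/8$ for $k\ge k_0$.

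The first jump of the walk occurs at a finite time. Let $k(0),k(1),\dots$ be the levels of its successive stays after that jump. By the strong Markov property, $\E2^{-k(n)}\le(3/4)^n$. Since $t_k\le2^{-k}$, the stay with index $n$ has mean length at most $C(3/4)^n$. So infinitely many changes of level occur in finite time, and $\zeta<\infty$ almost surely. \QED

\pf{Theorems \ref{T1} and \ref{T2}}
i) By \eqref{norm}, $\E\norm{\Th(t)}^\alpha\le1$ for all $t$. If $\Z_W$ is a spectral process of $\X$, then \eqref{hom} implies \eqref{fix}. Lemma \ref{Lharm} and Proposition \ref{Pliou} give \eqref{inv}. So the law of $\X$ is invariant under shifts by $T_0$, and by continuity under all shifts.

ii) Combine Lemma \ref{Lred} with Lemma \ref{Lall} in the lattice case, and with Lemma \ref{Lsym} in the continuous case. \QED

\pf{Corollary \ref{C1}}
Assume \eqref{fix}. Then \eqref{inv} holds by Lemma \ref{Lharm} and Proposition \ref{Pliou}. Take $H(z)=\norm{z(t)}^\alpha\I(z(0)\ne0)F(z)$. By \eqref{fix}, $\E H(\Z_W)$ is the left side of \eqref{tcf} and $\E H(B^t\Z_W)$ is its right side.

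Conversely, apply \eqref{tcf} to the map $z\mapsto\norm{z(0)}^\alpha F(z)/\sum_sq(s)\norm{z(s)}^\alpha$. Multiplying by $q(t)$ and summing over $t$ gives \eqref{fix}. \QED

\end{document}
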